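\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{plain}
\newtheorem*{playingrule}{Rule $\ell$}

\title{Winning random Mahjong Solitaire boards\\ with and without peeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks

\begin{document}

\maketitle

\begin{abstract}
\noindent
We study uniformly random Mahjong Solitaire boards with $n$ groups of four tiles,
as $n\to\infty$. For every layout of isolated stacks of heights at most four, we prove
that optimal play without peeking wins with probability $1-\lambda+o(1)$. Here
$\lambda$ is the expected minimum of the numbers of tiles exactly beneath three
independent random positions. The upper bound $\max(0,1-\lambda)+o(1)$ holds for all
layouts of bounded height. For isolated stacks of a common height $h$, the winning
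probability tends to $7/8$, $2/3$ and $7/16$ for $h=2,3,4$, is bounded away from zero
for $h=5$, and is exponentially small for $h\ge6$.

With peeking, we give a polynomial time algorithm which solves almost all boards of
isolated stacks whose heights are at most four or all equal to five. This includes
height three, where the problem is NP-complete in the worst case. On isolated stacks
of a common height, de Bondt's pruning scan rejects almost no boards up to height nine,
and almost all boards from height ten on.
\end{abstract}

\noindent
A game of Mahjong Solitaire uses $N=4n$ tiles, which form $n$ \emph{groups} of four.
A \emph{layout} is an arrangement of $N$ positions, beside and on top of each other.
A \emph{board} assigns a tile to each position, and in this article all $N!$
assignments are equally likely. The player wins by emptying the board, subject to
two rules.
\begin{itemize}
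\item A tile is \emph{playable} when nothing rests on it and at least one of its left
and right sides is free.
\item A move takes away two playable tiles of one group.
\end{itemize}
With \emph{peeking}, the player knows the whole board. Without peeking, the player
knows the layout and remembers everything, but learns a tile only when it is no
longer completely covered. We write $W$ for the probability of winning without
peeking under an optimal strategy.

In a layout of \emph{isolated stacks}, the visible tiles and the playable tiles are
both just the top tiles of the stacks. The \emph{level} of a position in a stack is the
number of positions beneath it, so the ground is level zero. \emph{With high
probability} means with probability tending to one as $n\to\infty$.

\section{Motivation}

A player of a solitaire game wants to know how to play and how often this will win.
For most such games the odds are known from experiments only, and usually only for the
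variant in which nothing is hidden; see Blake and Gent \cite{winnability}. This is also
the case for Mahjong Solitaire. De Bondt \cite{debondt,shisen} sampled many layouts with
peeking, and found proportions of unsolvable boards ranging from below one percent to
practically one hundred percent. The complexity results
\cite{debondt,nopeek,peek,acl} are about specially constructed boards, and do not say
what makes a layout hard for a random one.

The only optimal strategy without peeking that we know of is that of \cite{debondt},
for isolated stacks of heights one and two. Its analysis shows that games are lost through
groups of which three tiles are seen, so that one must be left behind to wait for the
fourth. We show that this effect gives an upper bound for all layouts of bounded height.
For isolated stacks, it gives the exact limiting odds up to height four, and it locates
the common height at which the game becomes hopeless. All our results are asymptotic
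in $n$.

\section{Probability results}

We begin with what is known.

\begin{theorem}[A. Condon, J. Feigenbaum, C. Lund and P. Shor, \cite{nopeek}]
It is PSPACE-hard to approximate the optimal probability of winning a given Mahjong
Solitaire position without peeking.
\end{theorem}

\begin{theorem}[M. de Bondt, {\cite[Theorems 3 and 5]{debondt}}] \label{known}
With peeking, solvability is NP-complete for isolated stacks of height three, whereas
every board of isolated stacks of heights at most two is solvable. For the latter
layouts without peeking, it is optimal to pick any group which allows a move and to
remove its two highest playable tiles.
\end{theorem}

\noindent
NP-completeness for unrestricted heights is due to Eppstein \cite{peek}. Our results are
expressed in the following parameter.

\begin{definition}
A \emph{system of shadows with bound $K$} assigns to each position $v$ a set $S(v)$ of
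positions which, in every game, stay completely covered as long as $v$ is occupied.
We require that $|S(v)|\le K$ for all $v$, and that no position is in more than $K$
shadows. Let $U_k$ be the proportion of positions $v$ with $|S(v)|\ge k$, and put
$$
\lambda=\sum_{k\ge1}U_k^3 .
$$
\end{definition}

\noindent
So $\lambda$ is the expected size of the smallest of three independent random shadows.
In any layout of height at most $K+1$, one may take for $S(v)$ the positions exactly
beneath $v$. For isolated stacks we do so unless stated otherwise, and then $|S(v)|$ is
the level of $v$.

\begin{theorem} \label{upper}
Fix $K$. Uniformly over all layouts and all systems of shadows with bound $K$,
$$
W\le\max(0,1-\lambda)+o(1).
$$
\end{theorem}

\begin{theorem} \label{exact}
Uniformly over all layouts of isolated stacks of heights at most four,
$$
W=1-\lambda+o(1).
$$
This is attained by an explicit strategy, namely rule $2$ of
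subsection \ref{strategy}.
\end{theorem}

\noindent
If all stacks have height $h$, then
$\lambda=\sum_{j<h}(j/h)^3=(h-1)^2/(4h)$. This is $4/5$ for $h=5$ and $25/24$ for
$h=6$, and the game does change character between these two heights.

\begin{theorem} \label{threshold}
Suppose that the layout consists of isolated stacks of height $h$, where $h$ divides $N$.
\begin{itemize}
\item[(i)] For $h=2,3,4$, the limit of $W$ is $7/8$, $2/3$, $7/16$ respectively.
\item[(ii)] For $h=5$ and large $n$, we have $0.08\le W\le 0.2+o(1)$.
\item[(iii)] For $h\ge6$ and large $n$, we have $W\le e^{-\gamma n}$, where
$\gamma>0$ is an absolute constant.
\end{itemize}
\end{theorem}

\noindent
Part (i) and the upper bound of (ii) are special cases of theorems \ref{exact} and
\ref{upper}. The proofs rest on two facts. No strategy can noticeably influence the joint
statistics of the levels within a group, and the end of the game is a ballot problem.

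\subsection{Inspections}

An \emph{inspection} looks at the $N$ positions one at a time. Before each look, it
chooses a new position and a \emph{label} from a fixed finite set, both as a function of
the tiles found so far. The tile that it finds gets this label and becomes \emph{known}.
Given the past, the unknown tiles are arranged uniformly on the remaining positions.
Hence they will be found in uniformly random order.

Let $R$ be the number of unknown tiles, and give these tiles the label $*$. The
\emph{siblings} of a tile are the other three tiles of its group, in some fixed order,
and its \emph{pattern} is the triple of their labels. When $R$ tiles are unknown, let
$X_R$ be the empirical distribution of the patterns of the unknown tiles, and let $\mu_R$
be the empirical distribution of the labels of all $N$ tiles. We write $\|\cdot\|$ for the
$\ell^1$-norm.

The next lemma is in the spirit of the differential equation method \cite{wormald}. What
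matters for us is that it holds for every inspection, and almost up to the last tile.

\begin{lemma} \label{patterns}
There is a constant $C$, depending only on the number of labels, with the following
property. For every inspection and every $\theta\ge1$, with probability at least
$1-CNe^{-\theta^2}$,
$$
\|X_R-\mu_R^{\otimes3}\|\le C\theta/\sqrt R\qquad\mbox{for all $1\le R\le N$.}
$$
\end{lemma}

\begin{proof}
The bound is trivial for $R\le3$. Consider the look which is taken when $R\ge4$ tiles are
unknown. Let $Q_R$ be the stochastic matrix on patterns which replaces each $*$ by the
chosen label with probability $1/(R-1)$, these replacements being mutually exclusive.
For every row vector $Y$, we have
$$
\|YQ_R\|\le\|Y\|\qquad\mbox{and}\qquad\|Y(Q_R-I)\|\le 6\|Y\|/(R-1).
$$
To sample a tile which is still unknown after the look, we may choose that tile first, and
then choose the tile which is found among the other $R-1$. Hence
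$\xi_R=X_{R-1}-X_RQ_R$ has mean zero given the past. A look deletes one pattern and changes
at most three others. So $\|X_{R-1}-X_R\|\le8/(R-1)$, and $\|\xi_R\|\le14/(R-1)$.

Put $M_R=\sum_{j>R}\xi_j$. Since $\sum_{j>R}(j-1)^{-2}\le2/R$, Azuma's inequality shows
that a given coordinate of $M_R$ exceeds $28\theta/\sqrt R$ in absolute value with
probability at most $2e^{-\theta^2}$. So with the required probability,
$\|M_R\|=O(\theta/\sqrt R)$ for all $R$.

Make a list of the $N-R$ labels given so far and $R-1$ stars. Let $P_R$ be the
distribution of three entries drawn from this list without replacement. Then $P_N=X_N$,
$P_{R-1}=P_RQ_R$ and $\|P_R-\mu_R^{\otimes3}\|=O(1/N)$. The vector $E_R=X_R-P_R-M_R$
therefore satisfies $E_N=0$ and
$$
E_{R-1}=E_RQ_R+M_R(Q_R-I).
$$
It follows that $\|E_R\|\le\sum_{j>R}6\|M_j\|/(j-1)=O(\theta/\sqrt R)$, which proves
the lemma.
\end{proof}

\noindent
Throughout the article, we put
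$$
r=\lceil\log^3N\rceil\qquad\mbox{and}\qquad r'=\lceil N/\log^4N\rceil .
$$
The last $r$ tiles to be found are called the \emph{keys}. We call the run of an
inspection \emph{regular} if
\begin{itemize}
\item $\|X_R-\mu_R^{\otimes3}\|\le C/\sqrt{\log N}$ for all $R\ge r$, and
\item no key has a sibling among the last $r'$ tiles to be found.
\end{itemize}
Regularity is decided when $R=r$, and it holds with high probability. For the first
condition, take $\theta=\log N$ in lemma \ref{patterns}. The second fails with
probability at most $3rr'/(N-1)=o(1)$. Our inspections will follow a game. If the game
stops early, then we let the inspection visit the remaining positions in a fixed order.

We also need a classical ballot theorem. W\"astlund \cite{padlock} discusses its
connection with solitaire games and with keys locked in boxes.

\begin{lemma}[see L. Tak\'acs, {\cite[Chapter 1]{takacs}}] \label{ballot}
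Put $r$ nonnegative integers with mean $\bar m$ in uniformly random order. The probability
that for each $R=1,\ldots,r$ the last $R$ of them have a sum less than $R$ equals
$\max(0,1-\bar m)$.
\end{lemma}

\subsection{An upper bound for all strategies}

\begin{proof}[Proof of theorem \ref{upper}]
Fix an optimal strategy, which we may take to be deterministic. At the start and after
each move, we inspect all newly visible positions in a fixed order. Position $v$ gets the
label $|S(v)|$. For an unknown tile $t$, let $m_t$ be the least label of its siblings if
all three are known, and let $m_t=0$ otherwise.
\begin{itemize}

\item \emph{Step 1: the mean of the $m_t$.} \\
The measure $\mu_r$ gives mass $U_k-O(r/N)$ to the labels which are at least $k$. So in
a regular run, the mean $\bar m$ of the $m_t$ at $R=r$ is $\lambda+o(1)$. Since all siblings
of keys are known by then, the $m_t$ do not change afterwards.

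\item \emph{Step 2: the shadows do not overlap.} \\
We claim that with high probability, siblings of different keys have disjoint shadows. By
regularity, we only need to consider looks after which $j\ge r'$ tiles are unknown. Let $v$
be the position of such a look. At most $K^2$ positions $v'$ inspected earlier have
$S(v')\cap S(v)\ne\emptyset$. Given everything found so far, the keys are a uniformly random
$r$-subset of the $j$ unknown tiles. So the tiles at $v$ and $v'$ are siblings of two
different keys with probability at most $9(r/j)^2$. The sum over $v'$ and $j$ is
$O(K^2r^2/r')=o(1)$.

\item \emph{Step 3: the last $r$ looks.} \\
Suppose that the run is regular, that the claim of step 2 holds, and that the game is
won. Then each position is visible when it is inspected. Consider the moment before a
look, with $R\le r$. An unknown tile is still on the board, so by parity one of its siblings
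is as well. Choose such a sibling for each unknown tile. Their shadows are disjoint. They
consist of positions which have never been visible, so they contain neither an inspected
position nor the position of the coming look. Therefore
\begin{equation} \label{solvent}
\sum_{t\ \mathrm{unknown}}m_t<R .
\end{equation}

\end{itemize}
Given the past at $R=r$, the keys are found in uniformly random order. By lemma
\ref{ballot}, the probability that (\ref{solvent}) holds for all $1\le R\le r$ is
$\max(0,1-\bar m)$. Now step 1 completes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{threshold}(iii)]
Use the same inspection, but keep only the upper five positions of each shadow which has
more. Then $U_k\ge1-k/6$ for $k\le5$, so $\lambda\ge25/24$. Known tiles which are on the
board are tops of different stacks, so their shadows are disjoint. Hence a won game
satisfies (\ref{solvent}) for every $R\ge1$.

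Take $R=\lceil N/1000\rceil$, and take $\theta=\eta\sqrt N$ in lemma \ref{patterns}.
Except with probability $CNe^{-\eta^2N}$, the mean of the $m_t$ is at least
$25/24-15R/N-O(\eta)$. For a small constant $\eta>0$ and large $N$ this exceeds one,
so that (\ref{solvent}) fails.
\end{proof}

\subsection{A strategy} \label{strategy}

To attain the upper bound, the player should leave behind the lowest sibling of each key.
This calls for postponing moves until three tiles of the group have been seen. The
difficulty is that postponing too many moves brings the game to a halt.

Consider isolated stacks of heights at most five. Our player performs an inspection of
top tiles, and ignores a visible tile until it has been inspected. We call a top tile
\emph{open} if it is unknown, and \emph{waiting} if it is known. The player works in
\emph{rounds}. In a round, the tiles which are open at its start are inspected one by one,
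higher ones first. After each look, the following rule is applied, with $\ell=1$ or
$\ell=2$.

\begin{playingrule}
On finding the second tile of a group, remove the two known tiles if both have level at
least $\ell$. On finding the third tile, remove the two highest ones if all three are still
on the board. On finding the fourth tile, remove the two which remain.
\end{playingrule}

\noindent
The label of a tile will include its level. Consider a regular run, at a moment before a
look with $R\ge r$, up to and including the first moment at which the player cannot go on.
Put $y=R/N$ and $x=1-y$. For $k\ge1$, let
\begin{itemize}
\item $u_kN$ be the number of known tiles of level at least $k$, removed or not,
\item $T_kN$ be the number of waiting tiles of level at least $k$,
\item $\tau_kR$ be the number of groups with exactly three known tiles whose waiting tile
has level at least $k$.
\end{itemize}
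We count the waiting tiles of level at least $k$ by means of patterns. A group with one
known tile is seen in the patterns of three unknown tiles. So such groups contribute
$R(y^2u_k+o(1))$. A group with two known tiles is seen in two patterns, and its known tiles
wait unless both have level at least $\ell$. So such groups contribute
$R\bigl(3y(xu_k-u_\ell u_{\max(k,\ell)})+o(1)\bigr)$. Hence $T_k=y(t_k+o(1))$, where
\begin{equation} \label{tk}
t_k=y^2u_k+3y\bigl(xu_k-u_\ell u_{\max(k,\ell)}\bigr)+\tau_k .
\end{equation}
Put $F=\sum_{k\ge1}t_k$. Exactly $N\sum_{k\ge1}T_k$ unknown tiles are beneath waiting
tiles, and the others are in stacks with an open top. Therefore
\begin{equation} \label{open}
\mbox{the number of open tiles is at least }(1-F-o(1))R/5 .
\end{equation}
So the player reaches $R=r$ if $F$ stays below a constant less than one.

At that point, each key $t$ has exactly one sibling $t^*$ on the board, which we call its
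\emph{lock}. The board consists of the keys and their locks, and the locks have mean
level $\sum_k\tau_k$. From then on, each key is removed with its lock as soon as it is
found. There is an open tile precisely when the levels of the remaining locks add up to
less than $R$. By lemma \ref{ballot}, the conditional probability of winning is
\begin{equation} \label{end}
\max\Bigl(0,\,1-\sum_{k\ge1}\tau_k\Bigr),\qquad\mbox{with $\tau_k$ taken at $R=r$.}
\end{equation}

\begin{proof}[Proof of theorem \ref{exact}]
We use rule 2, with the levels as labels. If a group has exactly three known tiles, then its
waiting tile is a lowest of the three. This needs an argument only if the first two were removed
at once, so that both have level at least two. A third tile of level at most two is then
a lowest one. If the third has level three, then so have the first two, because the tiles of
level three are inspected before all others.

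Hence $\tau_k=u_k^3+o(1)$, and (\ref{end}) equals $1-\lambda+o(1)$. We may put
$\tau_k=u_k^3$ in (\ref{tk}). In view of theorem \ref{upper}, it remains to prove that
$F\le0.995+o(1)$.

Write $(p,q,s)=(u_1,u_2,u_3)$ and $c=y^2+3xy=3y-2y^2$. Then
$$
F=cp+p^3+G(q,s),\quad\mbox{where}\quad G(q,s)=c(q+s)+q^3+s^3-3yq(2q+s).
$$
We have $s\le q\le p\le x$. No level has more positions than the level below it, so
$s\le\frac14$ and $q\le\frac12$. Since $c-3yq=y^2+3y(x-q)\ge0$, the function $G$ increases
with $s$.
\begin{itemize}

\item \emph{Case 1: $y\ge0.4$.} \\
Here $cp+p^3\le cx+x^3=x+x^2-x^3\le0.744$. To bound $G$, raise $s$ to $\min(q,\frac14)$. For
$\frac14\le q\le\frac12$,
$$
\tfrac{\partial}{\partial q}G(q,\tfrac14)=c+3q^2-12yq-\tfrac34y
\le\tfrac3{16}-\tfrac34y-2y^2<0 .
$$
So we may assume that $q=s\le\frac14$. Maximizing over $y$ gives
$$
G(s,s)=3sy(2-3s)-4sy^2+2s^3\le\tfrac9{16}s(2-3s)^2+2s^3 .
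$$
The derivative of the right hand side has no real zero. So it is increasing, and its value at
$s=\frac14$ is less than $0.251$. Hence $F\le0.995$.

\item \emph{Case 2: $y\le0.4$.} \\
Let $b_kN$ be the number of unknown tiles of level $k$. Then $b_1\ge T_2$. Comparing levels
zero and one gives $2U_1-U_2\le1$, so
$$
2p-q=2U_1-U_2-2b_1-b_2-b_3\le1-2T_2 .
$$
Furthermore,
$$
yt_2=qy(c-3yq+q^2)\ge q(3y^2-4.25y^3)\ge q(0.6y-0.04).
$$
Indeed, $3y^2-4.25y^3-0.6y+0.04$ is positive at $0$, at $0.4$, and at its local minimum
$y=0.144\ldots$, where it exceeds $0.003$. So $z=\max(0,p-\frac12)$ satisfies
$$
z\le\tfrac14\qquad\mbox{and}\qquad z\le q(0.54-0.6y)+o(1).
$$
By convexity, $p^3\le\frac18+\frac{19}{16}z$. Raising $s$ to $\frac14$, we obtain
$$
F\le\tfrac9{64}+\tfrac34c+Bq-6yq^2+q^3+o(1),
$$
where
\begin{align*}
B&=c-\tfrac34y+\bigl(c+\tfrac{19}{16}\bigr)(0.54-0.6y)\\
&=0.64125+3.1575y-4.88y^2+1.2y^3\\
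&\le0.64125+3.1575y-4.4y^2<1.21 .
\end{align*}
It remains to bound $H=\frac9{64}+2.25y-1.5y^2+1.21q-6yq^2+q^3$. If $q\le0.4$, then $H$
increases with $y$ on $[0,0.4]$, so
$$
H\le0.800625+1.21q-2q^2<0.984 .
$$
If $0.4\le q\le0.5$, then maximizing over $y$ gives
$$
H\le\tfrac{63}{64}+1.21q-4.5q^2+q^3+6q^4 .
$$
This bound is convex on $[0.4,0.5]$ and less than $0.966$ at both ends. \qedhere

\end{itemize}
\end{proof}

\subsection{Stacks of height five}

At height five we no longer insist on leaving the lowest tile. We use rule 1, and limit the
damage by inspecting high tiles early.

\begin{proof}[Proof of theorem \ref{threshold}(ii)]
Only the lower bound is left to prove. Write $p=u_1$. For $0<\sigma\le p$, let
$L(\sigma)$ be the level of the $\lceil\sigma N\rceil$-th tile found off the ground. For
$k\ge1$, put
$$
a_k(p)=\int_0^p[L(\sigma)=k]\,d\sigma\qquad\mbox{and}\qquad
g_k(p)=\int_0^p3\sigma^2\,[L(\sigma)=k]\,d\sigma ,
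$$
where the brackets denote an indicator. Fix a small $\delta>0$, and label each tile by its
level and the current value of $\lfloor p/\delta\rfloor$. We assume that the run is regular,
and omit errors $O(\delta)+o(1)$ in what follows.
\begin{itemize}

\item \emph{Step 1: groups with three known tiles.} \\
Under rule 1, the waiting tile of such a group is on the ground if one of the three is.
Otherwise, it is the one which was found last. The labels tell which case applies and which
tile was last, unless two tiles off the ground share the value of
$\lfloor p/\delta\rfloor$. The latter has probability $O(\delta)$ under $\mu_R^{\otimes3}$.
Hence
$$
\tau_k=\sum_{j\ge k}g_j(p),\qquad\mbox{and in particular}\qquad\tau_1=p^3 .
$$

\item \emph{Step 2: the opening.} \\
Until $p=0.62$, the player inspects only open tiles of the level $k$ prescribed by the
table below. A round now consists of the open tiles of that level, and is cut short at the
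end of the interval. The last three columns refer to the end of the interval.
\begin{center}
\begin{tabular}{ccccc}
interval of $p$ & $k$ & $a_k$ & $g_k$ & $\rho_{k+1}$ exceeds \\ \hline
$0.00$--$0.20$ & 4 & 0.20 & 0.008000 & \\
$0.20$--$0.33$ & 3 & 0.13 & 0.027937 & 0.1344 \\
$0.33$--$0.41$ & 2 & 0.08 & 0.032984 & 0.0868 \\
$0.41$--$0.44$ & 3 & 0.16 & 0.044200 & 0.1603 \\
$0.44$--$0.47$ & 2 & 0.11 & 0.051623 & 0.1127 \\
$0.47$--$0.54$ & 1 & 0.07 & 0.053641 & 0.0755 \\
$0.54$--$0.55$ & 2 & 0.12 & 0.060534 & 0.1255 \\
$0.55$--$0.57$ & 3 & 0.18 & 0.063018 & 0.1806 \\
$0.57$--$0.59$ & 2 & 0.14 & 0.080720 & 0.1417 \\
$0.59$--$0.62$ & 1 & 0.10 & 0.086590 & 0.1016
\end{tabular}
\end{center}
We check that this plan can be followed, which is clear for the first row. During the
opening, $x=p$. By (\ref{tk}), the number of removed tiles of level $k$ is $\rho_kN$, where
$$
\rho_k=a_k\bigl(1-(1-p)^3\bigr)-(1-p)g_k .
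$$
So for $1\le k\le3$, there are $(\rho_{k+1}-a_k)N$ open tiles of level $k$.

On an interval of level $k$, both $a_{k+1}$ and $g_{k+1}$ are constant, so
$\rho_{k+1}-a_k$ is a concave function of $p$. It is positive at the right end by the
table. For the left end, note that
$$
\rho_k'=\bigl(1-(1-p)^3-3p^2(1-p)\bigr)a_k'+3(1-p)^2a_k+g_k
$$
is nonnegative, and positive once $a_k>0$. So at the left end, $\rho_{k+1}-a_k$ is at least
its value at the end of the previous interval of level $k$. If there is no such interval,
then $a_k=0<\rho_{k+1}$. For small $\delta$, there are therefore $\Omega(N)$ suitable open
tiles throughout the last nine rows. The opening is completed in $O(1)$ rounds.

\item \emph{Step 3: the rest of the game.} \\
The player continues with ordinary rounds. After the opening, $0.02N$ tiles of level three
and $0.06N$ tiles of level two are unknown. The weight $3\sigma^2$ is increasing and
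$p\le0.8$. So at all later times, $\tau_4=0.008$ and
\begin{align*}
\tau_3&\le0.071018+0.8^3-0.78^3=0.108466,\\
\tau_2&\le0.151738+0.8^3-0.72^3=0.290490 .
\end{align*}
Hence $\tau_2+\tau_3+\tau_4\le0.407$. By (\ref{tk}), we have $t_k=\beta u_k+\tau_k$, where
$$
0\le\beta=3y(1-p)-2y^2\le\tfrac98(1-p)^2 .
$$
Since $u_2+u_3+u_4\le1.2$, it follows that
\begin{equation} \label{five}
F\le(p+1.2)\beta+p^3+0.407 .
\end{equation}
The function $\frac98(p+1.2)(1-p)^2+p^3$ is convex on $[0.62,0.78]$, and less than $0.583$
at both ends. So $F\le0.99$ if $p\le0.78$.

Now suppose that $p\ge0.78$. Then $t_1=\beta p+p^3\le0.556$. If $t_2+t_3+t_4\le0.4$, then
$F\le0.956$. Otherwise, counting the unknown tiles off the ground gives
$$
0.02\ge0.8-p\ge T_2+T_3+T_4\ge0.4y .
$$
Thus $y\le0.05$ and $\beta\le0.033$, and (\ref{five}) gives $F\le0.985$.

\end{itemize}
By (\ref{open}), the player reaches $R=r$. There $\sum_k\tau_k\le0.512+0.407=0.919$. So
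(\ref{end}) yields $W\ge0.081-O(\delta)-o(1)$, and we take $\delta$ small enough.
\end{proof}

\section{An algorithm with peeking}

The strategies of the previous section almost always remove all but $2r$ tiles. When they
lose, it is because of a few keys whose locks cover each other's keys in a cycle. A player
who can peek may rehearse the game, find these cycles, and correct one move for each of
them. This gives an average case counterpart to the NP-completeness in theorem \ref{known}.

\begin{theorem} \label{peeking}
There is a polynomial time algorithm with peeking which solves a random board with high
probability, uniformly over the layouts of isolated stacks whose heights are either all at
most four or all equal to five.
\end{theorem}

\subsection{Repairing blocked cycles}

Following \cite{debondt}, we search for a \emph{pairing}, that is, a division of each group
into two pairs. The next definition adapts the blocked cycles of
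\cite[Definition 6]{debondt} to stacks of any height.

\begin{definition}
A \emph{blocked cycle} of a pairing is a cyclic sequence of pairs
$\{v_1,w_1\},\ldots,\{v_k,w_k\}$ of that pairing, with $k\ge1$, such that the $v_i$ are in
different stacks and each $w_i$ lies somewhere beneath $v_{i+1}$.
\end{definition}

\noindent
If there is no blocked cycle, then removing playable pairs of the pairing in any order
solves the board. For suppose that this gets stuck. Going from a top tile to its partner,
from there to the top of the partner's stack, and so on, we run into a blocked cycle.

\begin{proof}[Proof of theorem \ref{peeking}]
The algorithm has two stages, which we describe in the first two steps.
\begin{itemize}

\item \emph{Step 1: rehearsal.} \\
Simulate the strategy of theorem \ref{exact} or theorem \ref{threshold}(ii) until $R=r$. With
high probability the run is regular. Then it gets that far, and the mean level $\bar m$ of the
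locks is at most $0.92$. By (\ref{open}), each ordinary round inspects at least a constant
fraction of the unknown tiles. So $R\le r'$ after $D=O(\log\log N)$ rounds. Call a tile
\emph{early} if it is found in the first $D$ rounds of the simulation. All siblings of keys are
early.

Let $\Pi$ be the pairing formed by the removed pairs and the pairs $\{t,t^*\}$ of a key and
its lock. A blocked cycle of $\Pi$ contains no removed pair, since the first of these to be
removed would not have been playable. Locks are top tiles at $R=r$. So the blocked cycles of
$\Pi$ are the cyclic sequences of keys in which each key lies beneath the lock of the next.
A key lies beneath at most one lock, so different cycles have no group in common.

The keys are arranged uniformly on their $r$ positions. Let $e_k$ be the $k$-th elementary
symmetric function of the levels of the locks. By Maclaurin's inequality, the expected number
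of blocked cycles of length $k$ is
$$
\frac{(k-1)!\,e_k}{r(r-1)\cdots(r-k+1)}\le\frac{\bar m^k}{k}.
$$
So with high probability, all blocked cycles of $\Pi$ have length at most $\log\log N$.

\item \emph{Step 2: repair.} \\
Choose one key $t$ on each blocked cycle of $\Pi$. Its group is paired as $\{t,t^*\}$ and
$\{t',t''\}$, say. Change this to $\{t,t'\}$ and $\{t^*,t''\}$. The algorithm plays according
to the resulting pairing $\Pi'$. We must show that $\Pi'$ has no blocked cycle.

\item \emph{Step 3: short cycles are far apart.} \\
Let $\Gamma$ be the bipartite multigraph on the stacks and the groups in which each tile is an
edge, joining its stack to its group. The expected number of connected subgraphs with $j$
vertices and $j+1$ edges, for $j\le\sqrt{\log N}$, is at most
$$
(2N)^j\,(20j^2)^{j+1}\,(2/N)^{j+1}=N^{-1+o(1)} .
$$
Here we first choose the vertices, then the ends, the position and the tile of each edge, and
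then require the tiles to be at these positions. So with high probability, every connected
subgraph with at most $\sqrt{\log N}$ edges contains at most one cycle. Note that a blocked
cycle of $\Pi$ is a cycle in $\Gamma$, and that a blocked cycle of any pairing is a closed
walk without repeated edges.

\item \emph{Step 4: no blocked cycle remains.} \\
Suppose that $\{v_1,w_1\},\ldots,\{v_k,w_k\}$ is a blocked cycle of $\Pi'$. It is not one of
$\Pi$, so some pair $\{v_i,w_i\}$ belongs to a changed group $A$. Let $t$ be the key of $A$,
and let $Z$ be its blocked cycle of $\Pi$. Let $\{v_j,w_j\}$ be the next pair which belongs to
a changed group, say $A'$, where $i<j\le i+k$ and indices are read modulo $k$. The pairs
strictly between these two are pairs of $\Pi$. We first bound $j-i$, so let $i\le a<j-1$.

If $w_a$ is early, then $v_{a+1}$ was removed before the round in which $w_a$ was found. So
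$w_{a+1}$ was found in an earlier round than $w_a$.

If $w_a$ is a key of $Z$, then it lies beneath a lock of $Z$, and there are three
possibilities. If $v_{a+1}$ is this lock, then $w_{a+1}$ is the next key of $Z$. If $v_{a+1}$ is
beneath the lock, then it is a key, so $w_{a+1}$ is early. If $v_{a+1}$ is above the lock, then
it was removed before the lock was found, so again $w_{a+1}$ is early.

Since $w_i$ is either early or equal to $t$, and no tile is repeated, we conclude that
$j-i\le|Z|+D+1=O(\log\log N)$.

So the edges $w_i,v_{i+1},\ldots,w_{j-1},v_j$ form a short walk from $A$ to $A'$. If $A'\ne A$,
then this walk connects two different blocked cycles of $\Pi$, contrary to step 3. Hence the
walk is closed. It repeats no edge, so by step 3 its edges are those of $Z$. This gives
$\{w_i,v_j\}=\{t,t^*\}$.

The partner $w_j$ of $v_j$ is therefore $t'$ or $t''$. But the same argument, started at $j$
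instead of $i$, shows that $w_j$ is $t$ or $t^*$. This is a contradiction. \qedhere

\end{itemize}
\end{proof}

\subsection{The pruning scan}

The solver of \cite{debondt} discards boards by a \emph{pruning scan}. This is the relaxed
game in which only the first two tiles of a group have to be removed together, after which
the other two may go separately. Its outcome does not depend on the order of the moves, and
a board which it does not clear is unsolvable even with peeking.

\begin{theorem} \label{scan}
Suppose that the layout consists of isolated stacks of height $h$. With high probability, the
pruning scan clears the board if $h\le9$, and does not clear it if $h\ge10$.
\end{theorem}

\begin{proof}
Run the scan as an inspection of open tiles, labeled by level, in which known tiles are
removed as soon as possible. Then a known tile waits precisely when its three siblings are
unknown. Assume that the run is regular.

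If the scan reaches $R=3N/4$, then $(xy^3+o(1))N=(27/256+o(1))N$ tiles are waiting. These are
tops of different stacks, and $27/256>1/10$. So this is impossible for $h\ge10$.

Now let $h\le9$. If the scan reaches $R=r$, then no tile will wait any more and the board is
cleared. So suppose that it gets stuck with $R>r$. Let $a_kN$ be the number of known tiles of
level $k$. There are no open tiles, so $a_{h-1}=1/h$ and $a_{k-1}=a_k(1-y^3)+y\cdot o(1)$.
Hence
$$
x=\frac1h\sum_{i<h}(1-y^3)^i+y\cdot o(1)\ge f(y)-y\cdot o(1),
\quad\mbox{where}\quad f(y)=\frac19\sum_{i<9}(1-y^3)^i .
$$
To get a contradiction, we show that $(f(y)-x)/y$ is at least a positive constant. If
$y\le0.49$, then $f(y)\ge1-4y^3\ge x+0.03y$. For larger $y$, we use
$$
9y^3\bigl(f(y)-x\bigr)=1-9(1-y)y^3-(1-y^3)^9 .
$$
The term $9(1-y)y^3$ increases up to its maximum at $y=3/4$, and the term $(1-y^3)^9$
decreases. On the four intervals with endpoints $0.49$, $0.54$, $0.6$, $0.66$, $1$, their sum is
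therefore at most $0.652+0.325$, $0.778+0.214$, $0.880+0.112$ and $0.950+0.048$ respectively.
Each of these is at most $0.998$.
\end{proof}

\subsection{Layouts and probabilities}

The table collects the limiting probabilities for isolated stacks of a common height.

\begin{center}
\begin{tabular}{cccc}
height & won without peeking & solvable with peeking & cleared by the scan \\ \hline
2 & $7/8$ & 1 & 1 \\
3 & $2/3$ & 1 & 1 \\
4 & $7/16$ & 1 & 1 \\
5 & between $0.08$ and $0.2$ & 1 & 1 \\
6 to 9 & 0 & open & 1 \\
10 or more & 0 & 0 & 0
\end{tabular}
\end{center}

\noindent
The first row can also be derived from the results of \cite{debondt}. For height five
without peeking, the entry bounds the lower and upper limits, and we have not shown that a
limit exists. For heights six to nine, we do not know whether a typical board can be solved
with peeking.

For layouts in which tiles block each other sideways, we have only the upper bound of theorem
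\ref{upper}. As an example, take many separate copies of the usual turtle layout, dealt from
one large set of tiles. Of the 144 positions of a turtle, 56, 20 and 4 have at least one, two
and three positions exactly beneath them. So $\lambda=(56^3+20^3+4^3)/144^3>0.061$. With enough
copies, every strategy without peeking loses more than six percent of the games.

\end{document}
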